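# Searching over the Train-Validation Split: Fast and Optimal Validation Rates for Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel architecture search fits weights on a training set $T$ and selects a configuration on a validation set $V$. Khodak et al. (2020) bound the cost of selection by $\sqrt{\Lambda/|V|}$, where $\Lambda$ is the version entropy. We give a procedure that treats the split itself as a hyperparameter. It retains their guarantee and, at fixed confidence and up to a $\log\log|V|$ addition to $\Lambda$, also attains
$$\frac{\Lambda}{|V|}+\sigma\sqrt{\frac{\Lambda}{|V|}}+\frac{\Lambda}{\sqrt{|T|}}.$$
Here $\sigma$ measures how much the best configuration's loss varies across training sets. The loss need only be bounded, and the other configurations are arbitrary. We prove that all three terms are necessary and that neither hold-out nor exhaustive cross-validation attains them. A variant requires only that leave-one-out estimation be accurate for the best configuration. For feature map selection with $n$ examples, it achieves selection cost $\tilde{\mathcal O}(n^{-1/2})$ with $\sqrt n$ validation points. Our results are statistical: the procedures are not computationally efficient.

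## 1. Introduction

Most methods for neural architecture search (NAS) withhold part of the data in order to compare architectures. Khodak et al. (2020) justified this practice by showing that bilevel optimization inherits the excess risk of the best configuration, however badly the others overfit. The price is a term of order $|V|^{-1/2}$. Making it comparable to the statistical error of the full sample requires withholding a constant fraction of the data.

We show that this price can be much smaller, still without assuming anything about the suboptimal configurations. Our method draws a configuration and a split jointly from a Gibbs distribution. If the best configuration trains reproducibly and training data are plentiful, selection cost $\varepsilon$ requires on the order of $1/\varepsilon$ validation points rather than $1/\varepsilon^2$. The best configuration's risk keeps its leading constant of one. We give a matching lower bound and then apply the approach to feature map selection.

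### 1.1 Background

Let $\mathcal C$ be a finite set of configurations, with classes $H_c=\{h_{w,c}:w\in\mathcal W\}$ and union $H$. For an example $z=(x,y)$ write $\ell_h(z)=\ell(h(x),y)$, rescaled to lie in $[0,1]$. Let $R(h)=\mathbb E_{z\sim\mathcal D}\ell_h(z)$, and let $h^*\in H_{c^*}$ attain $R^*=\min_HR$. We observe an i.i.d. sample $S$ of size $n=t+m$. A *split* divides it into $T$ and $V$ with $|T|=t$ and $|V|=m$. Throughout, $0<\delta\le1/16$ and $L=\log(1/\delta)$.

An inner objective $\mathcal L_T$ defines the *version spaces* $H_{c,T}=\{h_{w,c}:w\in\arg\min_u\mathcal L_T(u,c)\}$. With $\ell_V$ the average loss on $V$, the bilevel problem is
$$\min_{c\in\mathcal C}\ \min_{h\in H_{c,T}}\ell_V(h).\tag{1}$$
Let $N(F,\varepsilon)$ be the number of sup-norm balls of radius $\varepsilon$ needed to cover $\{\ell_h:h\in F\}$. For a 1-Lipschitz loss this is at most the covering number of $F$ itself. The *version entropy* is $\Lambda(H,\varepsilon,T)=\log N(\bigcup_cH_{c,T},\varepsilon)$. Khodak et al. assume that
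$$\text{w.p. }1-\delta,\text{ some }h\in H_{c^*,T}\text{ has }R(h)\le R^*+\varepsilon^*(t,\delta).\tag{$*$}$$
Their main theorem states that w.p. $1-3\delta$ a solution $\hat h$ of (1) satisfies
$$R(\hat h)\le R^*+\varepsilon^*(t,\delta)+\inf_{\varepsilon>0}\left\{3\varepsilon+\frac32\sqrt{\frac{2(\Lambda(H,\varepsilon,T)+L)}{m}}\right\}.\tag{2}$$

Oymak et al. (2021) obtain the same $m^{-1/2}$ rate for continuous search spaces. Recent work sharpens the complexity of structured tuning problems (Nguyen and Nguyen, 2026). Faster rates in $m$ are known under a margin condition covering all candidates (Massart, 2007; Maillard et al., 2021), or by aggregation under a strongly convex loss (Lecué and Rigollet, 2014).

### 1.2 Limitations and Questions

These conditions fit NAS poorly. The classification loss is not convex, and a global margin condition degenerates when two architectures are nearly optimal but make different mistakes. Arlot and Bartlett (2011) study margin conditions within individual models and show that, for non-nested models, an $n^{-1/2}$ term is unavoidable. This leaves a large gap to $m^{-1/2}$ when $m\ll n$.

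Cross-validation is accurate for stable algorithms (Kumar et al., 2013; Lei, 2025), although it has limits in general (Nachum et al., 2026). Stability also tightens PAC-Bayes bounds (Mhammedi et al., 2019). However, selecting by cross-validation requires control of every candidate's score, since a single misleading score can win. We ask whether good behavior of the *best configuration alone* suffices to beat (2). To our knowledge, the bounds below are the first to show this for general bounded losses and arbitrary competing algorithms.

## 2. Split Search: An Extension of the Bilevel Problem

Fix a scale $\alpha\ge0$. For finite version spaces one can take $\alpha=0$. For each $c$ and $T$, choose a net of at most $N(H_{c,T},\alpha)$ members of $H_{c,T}$ whose losses approximate all others within $2\alpha$. If the covering number is infinite, choose any one member. Let $\pi_T$ be the law of a uniform member of the net of a uniform configuration. Put $J=\lceil\log_2(2m)\rceil$.

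**Algorithm 1: Split search.**

1. For each $\eta\in\{2^{-1},\dots,2^{-J}\}$, compute
$$Z_\eta=\binom nm^{-1}\sum_{\text{splits }(T,V)}\ \sum_h\pi_T(h)\prod_{z\in V}\bigl(1-\eta\ell_h(z)\bigr).$$
Draw a split and a hypothesis $h_\eta$ with probability proportional to their summand. Assign it the certificate
$$U_\eta=\frac1\eta\left(1-\left(\frac{\delta Z_\eta}{2J}\right)^{1/m}\right).\tag{3}$$
2. Solve (1) on one split $(T,V)$ fixed in advance. Assign the solution $h_0$ the certificate
$$U_0=\ell_V(h_0)+\inf_{\varepsilon>0}\left\{2\varepsilon+\sqrt{\frac{\Lambda(H,\varepsilon,T)+\log(2/\delta)}{2m}}\right\}.$$
3. Return the candidate $\hat h$ with the smallest certificate.

As in (1), the output is one configuration with weights that minimize the inner objective on $t$ examples.

The product has conditional mean $(1-\eta R(h))^m$, so the certificates are valid for arbitrary training algorithms. For a fixed $h$, its average over splits is close to $(1-\eta\ell_S(h))^m$, which uses all $n$ examples. The main work is to show that this gain survives when $h$ depends on $T$, even though the average is dominated by atypical splits.

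The ingredients have precedents. The product is a betting score (Waudby-Smith and Ramdas, 2024). Berger and Pericchi (1996), Wasserman et al. (2020) and Vovk (2020) average such evidence over splits. The bound for a Gibbs draw is standard in PAC-Bayes theory (Catoni, 2007). For fixed $h$ the average is an elementary symmetric polynomial, which Ming et al. (2026) use for mean estimation.

Averaging validation losses over all splits does not give the same gain.

**Proposition 2.1** *For every $m$ and all sufficiently large $t$, there is a problem with two configurations and singleton version spaces in which the optimal configuration has constant loss, yet both (1) and exhaustive leave-$m$-out cross-validation incur excess risk $1/(24\sqrt m)$ with probability at least $1/20$.*

## 3. Generalization Guarantees for Split Search

We supplement $(*)$ by recording how far the good hypothesis lies from a fixed reference.

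**Definition 3.1** *Given $g:\mathcal X\times\mathcal Y\to[0,1]$, a training set $T$ is **$(r,\sigma,\Lambda)$-good** if some $c\in\mathcal C$ and $h\in H_{c,T}$ satisfy*
$$R(h)\le r,\qquad\|\ell_h-g\|_{L^2(\mathcal D)}\le\sigma,\qquad\log|\mathcal C|+\log N(H_{c,T},\alpha)\le\Lambda.$$

**Assumption 3.1** *For some $g$, which may depend on $\mathcal D$ but not on the sample, $T\sim\mathcal D^t$ is $(r,\sigma,\Lambda)$-good w.p. at least $1-\delta^2$.*

Condition $(*)$ supplies $r=R^*+\varepsilon^*(t,\delta^2)$. The choice $g=1/2$ always permits $\sigma=1/2$, so introducing $\sigma$ excludes no problem. Other natural references are $\ell_{h^*}$ and the loss of the best configuration averaged over training sets. The algorithm is not given $g$, $r$, $\sigma$ or $\Lambda$.

**Theorem 3.1** *The output $\hat h$ of Algorithm 1 has both of the following guarantees.*

*(a) Under $(*)$, it satisfies (2) w.p. $1-3\delta$.*

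*(b) Under Assumption 3.1, with $\Gamma=\Lambda+4L+\log(4J)$, w.p. $1-6\delta$*
$$R(\hat h)\le r+10\alpha+\frac{4\Gamma}{m}+8\sigma\sqrt{\frac\Gamma m}+\frac{8\Gamma}{\sqrt{tL}}.$$

On the problem in Proposition 2.1, part (b) gives excess risk $\mathcal O(\log\log m/m)$ for fixed $\delta$ and large $t$. At high confidence, $L\ge\Lambda+\log(4J)$, the last term is at most $40\sqrt{L/t}$. At fixed confidence it is linear in $\Lambda$, and the next result shows that this is necessary. Define
$$\psi=\min\left\{1,\ \sqrt{\frac\Lambda m},\ \frac\Lambda m+\sigma\sqrt{\frac\Lambda m}+\frac{\Lambda}{\sqrt t}\right\}.$$

**Theorem 3.2** *For each $\delta$ there are $c_\delta,C_\delta,\Lambda_\delta>0$ such that the following holds for all $t\ge m$, $\sigma\in[0,1]$ and $\Lambda\ge\Lambda_\delta$. Consider distributions satisfying Assumption 3.1 with $r=R^*$ and $\alpha=0$.*

*(a) A procedure given $\sigma$ and $\Lambda$ attains excess risk at most $C_\delta\psi$ w.p. $1-6\delta$.*

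*(b) There is a problem on which every procedure mapping the $n$ examples to a member of $H$ has excess risk at least $c_\delta\psi$ w.p. at least $1/2$, under one such distribution.*

Thus $\psi$ is the minimax rate jointly in $t$, $m$, $\sigma$ and $\Lambda$.

### 3.1 Application to Feature Map Selection

In feature map selection, $h_{w,c}=\langle w,\phi_c(\cdot)\rangle$, the set $\mathcal W$ is closed and convex, and $\mathcal L_T(w,c)=\lambda\|w\|_2^2+\sum_{z\in T}\ell_{h_{w,c}}(z)$. For convex losses each version space is a singleton $\{h_{c,T}\}$, so we take $\alpha=0$ and $\Lambda=\log|\mathcal C|$.

**Corollary 3.1** *Consider feature map selection with the square loss, with predictions and labels in $[0,1]$. Assume $(*)$ and put $\varepsilon^*=\varepsilon^*(t,\delta^2)$. Then w.p. $1-6\delta$*
$$R(\hat h)-R^*\le\varepsilon^*+16\sqrt{\frac{\varepsilon^*\Gamma}{m}}+\frac{4\Gamma}m+\frac{8\Gamma}{\sqrt{tL}}.$$

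For losses such as the hinge loss, $\sigma$ need not be small. We therefore give a second guarantee, valid for any problem with singleton version spaces. For independent $T\sim\mathcal D^t$ and $z\sim\mathcal D$, let $A=T\cup\{z\}$. The leave-one-out estimation error of $c^*$ is
$$\xi(T,z)=\frac1{t+1}\sum_{u\in A}\ell_{h_{c^*,A\setminus u}}(u)-R(h_{c^*,T}).$$

**Assumption 3.2** *For some $r\in[0,1]$ and $\Delta>0$,*
$$\mathbb E\bigl(R(h_{c^*,T})-r\bigr)_++\mathbb E(\xi-\Delta)_+\le\delta^2\Delta.$$

Since $(\xi-\Delta)_+\le\xi^2/(4\Delta)$, any mean-square bound for leave-one-out controls the second term. The corresponding algorithm searches over orderings, using a multiplicative form of progressive validation (Blum et al., 1999).

**Algorithm 2: Order search.** Let $f_c(A,z)$ be the average of $\ell_{h_{c,T}}(z)$ over the $t$-subsets $T$ of $A$. For an ordering $z_1,\dots,z_n$ of $S$, let $S_s=\{z_1,\dots,z_s\}$.

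1. For each $\eta\in\{2^{-1},\dots,2^{-J}\}$, give each pair of a configuration $c$ and an ordering the weight $\prod_{s=t}^{n-1}(1-\eta f_c(S_s,z_{s+1}))$. Let $Z_\eta$ be the average weight, and draw a pair proportionally to its weight.
2. For that pair, let $\rho_\eta$ be the law of $h_{c,T}$ when $s$ is uniform on $\{t,\dots,n-1\}$ and $T$ is a uniform $t$-subset of $S_s$.
3. Return the law $\hat\rho$ with the smallest certificate (3).

**Theorem 3.3** *Under Assumption 3.2, with $\Gamma'=\log|\mathcal C|+2L+\log(4J)$, w.p. $1-5\delta$*
$$\mathbb E_{h\sim\hat\rho}R(h)\le r+\frac{4\Gamma'}m+\frac{8\Gamma'\Delta}{L}.$$

The law $\hat\rho$ is supported on one configuration. In feature map selection with a convex loss, averaging its weights gives a single hypothesis with the same guarantee.

Call $c^*$ *$\beta$-stable* if replacing one training example changes its loss at any test example by at most $\beta$ (Bousquet and Elisseeff, 2002). We need this only for examples in a set of $\mathcal D$-probability one.

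**Corollary 3.2** *If $(*)$ holds and $c^*$ is $\beta$-stable, then w.p. $1-5\delta$*
$$\mathbb E_{h\sim\hat\rho}R(h)\le R^*+\varepsilon^*\!\left(t,\frac{\delta^2}{\sqrt t}\right)+\mathcal O\!\left(\Gamma'\left(\frac1m+\frac1{\sqrt{tL}}+\beta\log(t+1)\right)\right).$$
*For feature map selection with a convex $G$-Lipschitz loss and $\|\phi_{c^*}(x)\|_2\le1$ almost surely, one may take $\beta=G^2/\lambda$.*

With the usual scaling $\lambda\asymp\sqrt t$ and with $m=\lceil\sqrt n\rceil$, the selection cost is $\tilde{\mathcal O}(n^{-1/2})$. At the same split sizes, (2) gives $\tilde{\mathcal O}(n^{-1/4})$.

### 3.2 Implications for NAS

Bound (2) can be made vacuous by one architecture with a large version space. Theorem 3.1(b) uses only the version space of the good architecture. Theorem 3.3 applies to any fixed order-invariant training rule, including one that interpolates the data.

We do not bound the version entropy, $\sigma$ or $\Delta$ for deep networks, and we do not analyze weight-sharing. The improvement in rate concerns $m\ll t$, since for $m\asymp t$ bound (2) already has order $n^{-1/2}$. Both algorithms train on all $\binom nm$ subsets.

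## 4. Conclusion

Searching over splits reduces the cost of validation from $m^{-1/2}$ to nearly $m^{-1}$, plus terms governed by the training size and by the best configuration alone. Theorem 3.2 identifies the optimal trade-off. Whether it can be attained with few training runs remains open.

## Appendix A. Upper Bounds

### A.1 Setting and Certificates

Subsets of the sample are subsets of indices. The inner objective may be any function of $w$, $c$ and the unordered set $T$. We assume that the minima used are attained and that all selections are measurable. We write $P$ for the true law of the sample.

**Lemma A.1** *With probability $1-\delta$, every candidate of Algorithm 1 has risk at most its certificate. The same holds for the average risks of the candidates of Algorithm 2.*

**Proof** In Algorithm 1, integrate over the draw of $h_\eta$ and then condition on $T$ in each summand:
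$$\mathbb E\frac{Z_\eta}{(1-\eta R(h_\eta))^m}=\binom nm^{-1}\sum_{(T,V)}\mathbb E\sum_h\pi_T(h)\prod_{z\in V}\frac{1-\eta\ell_h(z)}{1-\eta R(h)}=1.$$
By Markov's inequality, $(1-\eta R(h_\eta))^m\ge\delta Z_\eta/(2J)$ except with probability $\delta/(2J)$. This rearranges to $R(h_\eta)\le U_\eta$.

For $h_0$, condition on $T$ and apply Hoeffding's inequality to the centers of an $\varepsilon$-cover, clipped to $[0,1]$. The expression inside the infimum in $U_0$ then bounds $R(h_0)-\ell_V(h_0)$ except with probability $\delta/2$. Pass to the infimum along a minimizing sequence, which depends only on $T$. A union bound completes the first claim.

In Algorithm 2, let $R_s=\mathbb E_zf_c(S_s,z)$. For each fixed configuration and ordering, successive conditioning shows that
$$\mathbb E\prod_{s=t}^{n-1}\frac{1-\eta f_c(S_s,z_{s+1})}{1-\eta R_s}=1.$$
As above, the drawn pair satisfies $\prod_s(1-\eta R_s)\ge\delta Z_\eta/(2J)$ except with probability $\delta/(2J)$. The AM-GM inequality gives $\mathbb E_{h\sim\rho_\eta}R(h)=m^{-1}\sum_sR_s\le U_\eta$. ∎

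**Lemma A.2** *If $Z_\eta\ge e^{-x}(1-\eta r)^m$ with $x\ge0$ and $r\in[0,1]$, then $U_\eta\le r+(x+\log(2J/\delta))/(\eta m)$.*

**Proof** With $y=(x+\log(2J/\delta))/m$, we have $\eta U_\eta\le1-e^{-y}(1-\eta r)\le\eta r+y$. ∎

It therefore suffices to bound $Z_\eta$ from below for one value of $\eta$. All its summands are positive, so we may discard those of the other configurations.

### A.2 Main Result

We first treat a fixed loss function.

**Lemma A.3** *Let $j\ge1$, $N\ge t+j$ and $\eta\le1/2$. Let $a_1,\dots,a_N\in[1-\eta,1]$ have mean $\mu$, and let $E_j(a)$ be the average of $\prod_{i\in I}a_i$ over $j$-subsets $I$. With $\kappa=\eta^2/(2t)$,*
$$E_j(a)\ge\bigl(\mu-\kappa(j-1)\bigr)_+^j.$$

**Proof** The case $j=1$ is an equality. For $j\ge2$, put $q_i=a_i/(N\mu)$, and let $a^{-i}$ omit entry $i$. Then
$$E_j(a)=\mu\sum_iq_iE_{j-1}(a^{-i}).$$
The mean of $a^{-i}$ is $\mu_i=\mu-(a_i-\mu)/(N-1)$. The empirical variance $v$ of the entries is at most $\eta^2/4$, and $\mu\ge1/2$. Hence
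$$\sum_iq_i\mu_i=\mu-\frac{v}{\mu(N-1)}\ge\mu-\kappa.$$
Induction and Jensen's inequality for $x\mapsto x_+^{j-1}$ give $E_j(a)\ge\mu(\mu-\kappa(j-1))_+^{j-1}$, which implies the claim. ∎

A change of measure transfers this estimate to trained hypotheses. Put $r'=\min\{1,r+2\alpha\}$ and $\sigma'=\sigma+2\alpha$.

**Lemma A.4** *Suppose Assumption 3.1 holds, $L\le m$, and $\eta\le\min\{1/2,\sqrt{tL}/(4m)\}$. Then w.p. $1-5\delta$*
$$Z_\eta\ge\tfrac12\delta^3\exp\bigl(-\Lambda-8\eta^2\sigma'^2m\bigr)(1-\eta r')^m.$$

**Proof** Bars denote expectations under $\mathcal D$. Put $a=1-\eta g$ and
$$W(S)=\binom nm^{-1}\sum_{(T,V)}\prod_{z\in V}\frac{a(z)}{\bar a}.$$

*Step 1: $W$ is rarely small.* By Hoeffding's inequality, the sample mean of $a$ is at least $\bar a-\eta\sqrt{L/(2n)}$ w.p. $1-\delta$. Since $\bar a\ge1/2$, Lemma A.3 then gives $W\ge(1-x)^m$, where
$$x=2\eta\sqrt{\frac L{2n}}+\frac{\eta^2m}{t}\le\left(\frac{\sqrt2}4+\frac1{16}\right)\frac Lm\le\frac L{2m}\le\frac12.$$
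Using $1-x\ge e^{-2x}$, we conclude that $P(W<\delta)\le\delta$.

*Step 2: a tilted law.* Let $Q$ choose a uniform split of the indices, draw $T$ from $\mathcal D^t$, and independently draw the examples of $V$ with density $a/\bar a$ relative to $\mathcal D$. The marginal of $S$ under $Q$ has density $W$ relative to $P$. The law of $T$ is unchanged, so $Q(T\text{ is good})\ge1-\delta^2$.

For good $T$, choose a net member $h_T$ with
$$\pi_T(h_T)\ge e^{-\Lambda},\qquad R(h_T)\le r',\qquad\|\ell_{h_T}-g\|_{L^2(\mathcal D)}\le\sigma'.$$
Put $b=1-\eta\ell_{h_T}$ and
$$Y=\prod_{z\in V}\frac{b(z)/\bar b}{a(z)/\bar a}.$$
Set $Y=0$ when $T$ is not good. Keeping only the summands of $Z_\eta$ with $h=h_T$ gives
$$Z_\eta\ge e^{-\Lambda}(1-\eta r')^m\,W(S)\,\mathbb E_Q[Y\mid S].\tag{4}$$

*Step 3: $Y$ is rarely small under $Q$.* Fix a good $T$ and put $d=a-b$. Since $1/2\le b\le1$,
$$\bar b\,\mathbb E_{\mathcal D}\frac{a^2}b=\bar a^2-\bar d^{\,2}+\bar b\,\mathbb E_{\mathcal D}\frac{d^2}b\le\bar a^2+2\eta^2\sigma'^2.$$
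Therefore
$$\mathbb E_Q[Y^{-1}\mid T]=\left(\frac{\bar b}{\bar a^2}\,\mathbb E_{\mathcal D}\frac{a^2}{b}\right)^m\le e^{8\eta^2\sigma'^2m}.$$
With $y_0=\delta^2e^{-8\eta^2\sigma'^2m}$, Markov's inequality and the bound on the probability of a bad $T$ give $Q(Y<y_0)\le2\delta^2$.

*Step 4: return to $P$.* Let $F=\{S:Q(Y<y_0\mid S)>1/2\}$. Then $Q(F)\le4\delta^2$, so
$$P(F\cap\{W\ge\delta\})\le Q(F)/\delta\le4\delta.$$
With $P$-probability at least $1-5\delta$, we thus have both $W\ge\delta$ and $\mathbb E_Q[Y\mid S]\ge y_0/2$. Substitute these into (4). ∎

**Proof of Theorem 3.1** (a) Apply $(*)$ on the fixed split, and apply Hoeffding's inequality to the hypothesis it provides. With probability $1-2\delta$,
$$\ell_V(h_0)\le R^*+\varepsilon^*(t,\delta)+\sqrt{L/(2m)}.$$
For every $x\ge0$ we have $\sqrt L+\sqrt{x+L+\log2}\le3\sqrt{x+L}$. Hence $U_0$ is at most the right side of (2). Lemma A.1 gives $R(\hat h)\le U_0$ except with probability $\delta$.

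(b) The claim is trivial if $4\Gamma\ge m$, so assume otherwise. Then $L\le m$ and $\sqrt{\Gamma/m}\le1/2$, and it suffices to prove
$$R(\hat h)\le r'+\frac{4\Gamma}m+8\sigma'\sqrt{\frac\Gamma m}+\frac{8\Gamma}{\sqrt{tL}}.\tag{5}$$
Set
$$\eta_0=\min\left\{\frac12,\ \frac{\sqrt{tL}}{4m},\ \frac1{2\sigma'}\sqrt{\frac\Gamma m}\right\},$$
omitting the last entry if $\sigma'=0$. The right side of (5) is at least $r'+2\Gamma/(\eta_0m)+8\eta_0\sigma'^2$. If $\eta_0<2^{-J}$, this exceeds one and there is nothing to prove. Otherwise the grid contains some $\eta\in(\eta_0/2,\eta_0]$. Lemmas A.4 and A.2 give, w.p. $1-5\delta$,
$$U_\eta\le r'+\frac{\Gamma}{\eta m}+8\eta\sigma'^2\le r'+\frac{2\Gamma}{\eta_0m}+8\eta_0\sigma'^2.$$
Lemma A.1 now yields (5). ∎

### A.3 Applications

**Proof of Corollary 3.1** The class $H_{c^*}$ is convex and $h^*$ minimizes the square risk on it. Thus $\mathbb E(h-h^*)^2\le R(h)-R^*$ for $h\in H_{c^*}$. Also $|\ell_h-\ell_{h^*}|\le2|h-h^*|$. Apply Theorem 3.1(b) with $g=\ell_{h^*}$ and $\sigma=2\sqrt{\varepsilon^*}$. ∎

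The next proof controls the density of a deletion process through the leave-one-out error. It is a discrete analogue of controlling the density of a flow through its divergence (Cruzeiro, 1983).

**Proof of Theorem 3.3** Write $f=f_{c^*}$. For $|A|>t$, let
$$\hat R(A)=\frac1{|A|}\sum_{u\in A}f(A\setminus u,u).$$
For an ordered sample and $t\le s<n$, define
$$f_s=f(S_s,z_{s+1}),\qquad R_s=\mathbb E_zf(S_s,z),\qquad\hat R_s=\hat R(S_{s+1}),$$
$$Y_s=(R_s-r)_++(\hat R_s-R_s-\Delta)_+.$$
Fix $\eta\le\eta_0:=\min\{1/2,L/(4m\Delta)\}$, so that $e^{4\eta m\Delta}\le1/\delta$. We will use
$$\frac{1-\eta x}{1-\eta y}\le e^{2\eta(y-x)_+}\qquad(x,y\in[0,1]).\tag{6}$$

*Step 1: $\mathbb E_PY_s\le\delta^2\Delta$.* Choose a uniform $(t+1)$-subset $A$ of $S_{s+1}$. Let $u=z_{s+1}$ if this point belongs to $A$, and otherwise let $u$ be uniform in $A$. By symmetry, $T=A\setminus u$ is a uniform $t$-subset of $S_s$. Over these choices, $R(h_{c^*,T})$ averages to $R_s$ and $\hat R(A)$ averages to $\hat R_s$. Hence $\xi(T,u)$ averages to $\hat R_s-R_s$. For fixed indices, $(T,u)$ has law $\mathcal D^{t+1}$. Jensen's inequality and Assumption 3.2 give the claim.

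*Step 2: a deletion process.* Define $Q$ by drawing $S\sim P$ and ordering it from the end. From the current set $A$ with $|A|>t$, remove $u$ with probability
$$\frac{1-\eta f(A\setminus u,u)}{|A|\,(1-\eta\hat R(A))},$$
and put it in position $|A|$. These probabilities sum to one. Order the remaining $t$ points uniformly.

Given $S$, an ordering has probability $\frac1{n!}\prod_s(1-\eta f_s)/(1-\eta\hat R_s)$. Consequently
$$Z_\eta\ge\frac1{|\mathcal C|}\,\mathbb E_Q\left[\prod_{s=t}^{n-1}(1-\eta\hat R_s)\,\Big|\,S\right].\tag{7}$$
Stopping the deletion at size $s$ shows in the same way that $(S_s,z_{s+1},\dots,z_n)$ has density
$$D_s=\prod_{j=s}^{n-1}\frac{1-\eta f_j}{1-\eta\hat R_j}$$
under $Q$, relative to its law for an i.i.d. sequence.

*Step 3: a stopping argument.* Let $\mathcal E_s=\{\sum_{j>s}Y_j\le m\Delta\}$. On this event $\sum_{j>s}(\hat R_j-R_j)_+\le2m\Delta$. The factor of $D_s$ with $j=s$ is at most 2, so (6) gives
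$$D_s\mathbf 1_{\mathcal E_s}\le\frac2\delta\prod_{j>s}\frac{1-\eta f_j}{1-\eta R_j}.$$
For an i.i.d. sequence, the last product has conditional mean one given $z_1,\dots,z_{s+1}$, and these points determine $Y_s$. Therefore
$$\mathbb E_Q[Y_s\mathbf 1_{\mathcal E_s}]\le\frac2\delta\,\mathbb E_PY_s\le2\delta\Delta.$$
If $\sum_sY_s>m\Delta$, take the largest $s$ with $\sum_{j\ge s}Y_j>m\Delta$. Then $\mathcal E_j$ holds for all $j\ge s$, so $\sum_jY_j\mathbf 1_{\mathcal E_j}>m\Delta$. Markov's inequality yields
$$Q\Bigl(\sum_sY_s>m\Delta\Bigr)\le2\delta.$$

*Step 4: conclusion.* The unordered sample has the same law under $P$ and $Q$. Hence, with $P$-probability $1-4\delta$, the event $\sum_sY_s\le m\Delta$ has conditional $Q$-probability at least $1/2$. On that event $\sum_s(\hat R_s-r)_+\le2m\Delta$, so (6) gives $\prod_s(1-\eta\hat R_s)\ge\delta(1-\eta r)^m$. By (7),
$$Z_\eta\ge\frac{\delta}{2|\mathcal C|}(1-\eta r)^m.$$
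Lemma A.2 gives $U_\eta\le r+\Gamma'/(\eta m)$.

The claimed bound is at least $r+2\Gamma'/(\eta_0m)$. It is trivial if $\eta_0<2^{-J}$. Otherwise choose a grid point in $(\eta_0/2,\eta_0]$ and apply Lemma A.1. ∎

We use the following moment inequality of Bousquet et al. (2020, Theorem 4).

**Theorem A.1** *Let $z_1,\dots,z_N$ be independent. Suppose that each function $g_i(z_1,\dots,z_N)$ has conditional mean zero given $(z_j)_{j\ne i}$, satisfies $|\mathbb E[g_i\mid z_i]|\le M$, and changes by at most $b$ when any $z_j$ with $j\ne i$ is replaced. Then for $p\ge2$,*
$$\Bigl\|\sum_ig_i\Bigr\|_p\le12\sqrt2\,pNb\lceil\log_2N\rceil+4M\sqrt{pN}.$$

**Proof of Corollary 3.2** On $A=T\cup\{z\}$, take $g_u=\ell_{h_{c^*,A\setminus u}}(u)-R(h_{c^*,A\setminus u})$. Theorem A.1 applies with $N=t+1$, $M=1$ and $b=2\beta$. Stability also gives $|\xi-N^{-1}\sum_ug_u|\le\beta$. Thus
$$\|\xi\|_p\le B_p:=\beta+24\sqrt2\,p\beta\lceil\log_2(t+1)\rceil+4\sqrt{p/(t+1)}.$$
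Take $p=\log(2/\delta^2)$ and $\Delta=eB_p$. Then
$$\mathbb E(\xi-\Delta)_+\le\mathbb E|\xi|^p/\Delta^{p-1}\le\delta^2\Delta/2.$$
For $r=\min\{1,R^*+\varepsilon^*(t,\delta^2/\sqrt t)\}$, we also have $\mathbb E(R(h_{c^*,T})-r)_+\le\delta^2/\sqrt t\le\delta^2\Delta/2$. Apply Theorem 3.3 and use $p\le3L$.

For the last statement, let $w,w'$ be the minimizers for two training sets differing in one example. Adding their strong convexity inequalities gives $2\lambda\|w-w'\|_2^2\le2G\|w-w'\|_2$. The loss therefore changes by at most $G^2/\lambda$. ∎

## Appendix B. Lower Bounds

### B.1 Hold-Out and Cross-Validation

**Proof of Proposition 2.1** Let $z$ be a uniform sign. Put $\omega=m^{-1/2}$ and $\gamma=\omega/24$, and write $\Sigma_A=\sum_{z\in A}z$. Configuration 1 has loss $1/2$. Configuration 2 has loss $1/2+\gamma+wz/4$ for $w\in[-1,1]$, with inner objective $(w-\sin(\omega\Sigma_T))^2$. Its excess risk is always $\gamma$.

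Fix $m$ and let $t\to\infty$. For integers $k\ne0$ we have $|\cos(k\omega)|<1$. Characteristic functions then show that $\omega\Sigma_T$ and $\theta=\omega\Sigma_S$ each become uniform modulo $2\pi$.

The difference between the two hold-out scores is $\gamma+\Sigma_V\sin(\omega\Sigma_T)/(4m)$. The sine has magnitude at least $1/2$ with limiting probability $2/3$. By independence, symmetry and the Paley-Zygmund inequality, $\Sigma_V$ has the opposite sign and magnitude at least $\sqrt m/2$ with conditional probability at least $3/32$. The difference is then at most $\gamma-\omega/16<0$. So hold-out errs with limiting probability at least $1/16$.

Given $S$, a uniformly drawn validation sequence is within $o_P(1)$ in total variation of $m$ independent signs. For independent signs,
$$\mathbb E\bigl[z_1\sin(\theta-\omega\Sigma_V)\bigr]=-\cos\theta\,\sin\omega\,\cos^{m-1}\omega$$
at each fixed $\theta$. The difference between the cross-validation scores is therefore
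$$\gamma-\tfrac14\cos\theta\,\sin\omega\,\cos^{m-1}\omega+o_P(1).$$
We have $\sin\omega\ge5\omega/6$ and $\cos^{m-1}\omega\ge1/2$. When $\cos\theta\ge1/2$, the difference is at most $-\omega/96+o_P(1)$. This event has limiting probability $1/3$. ∎

### B.2 The Minimax Rate

**Proof of Theorem 3.2(a)** Given $\sigma$ and $\Lambda$, run split search with the single value $\eta_0$ from the proof of Theorem 3.1. The same proof applies with $J=1$ in (3), giving the third entry of $\psi$ up to a factor depending on $\delta$.

For the second entry, use hold-out over those version spaces with at most $e^\Lambda/|\mathcal C|$ distinct loss functions. Their union has at most $e^\Lambda$ such functions, so Hoeffding's inequality applies. The first entry is trivial. Use whichever procedure has the smallest bound. ∎

**Proof of Theorem 3.2(b)** Put $K=e^\Lambda$, which we may take large in terms of $\delta$. Each construction has one configuration. An example is a vector with $N_1+N_0$ independent coordinates, and hypothesis $j$ reads coordinate $j$. There are $N_1$ optimal *signal* coordinates and $N_0$ *null* coordinates. It suffices to bound the error probability when the signals are placed uniformly at random.

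*The term $\Lambda/m$.* Let $\gamma=\min\{1/2,\Lambda/(8m)\}$. There is one signal, identically zero, and there are $N_0=\lceil\sqrt K(1-\gamma)^{-t}\rceil$ nulls with law Bernoulli$(\gamma)$. The loss is $z_j$, and the inner problem is empirical risk minimization.

The version space contains the signal and has expected size at most $\sqrt K+2$. By Markov's inequality, Assumption 3.1 holds with $g=0$ and $\sigma=0$ for large $K$.

Given $S$, the signal is uniform among the $1+X$ coordinates that vanish on $S$. Here $X$ is binomial with $\mathbb EX\ge\sqrt Ke^{-2\gamma m}\ge K^{1/4}$. Every procedure finds the signal with probability at most $\mathbb E(1+X)^{-1}\le1/\mathbb EX\le1/2$. Otherwise its excess risk is $\gamma$.

*A Gaussian family.* The other two terms use a sparse normal means model (cf. Donoho and Jin, 2004). Nulls have law $\mathcal N(0,1)$ and signals have law $\mathcal N(\gamma,1)$, with $0<\gamma\le1$. The loss is $b\mathbf 1\{z_j<0\}$, so a null has excess risk at least $b\gamma/5$. Let $\bar\Phi$ be the standard normal tail function. For a parameter $a$, put
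$$x=\gamma\sqrt t+a,\qquad N_0=\lceil\sqrt K/\bar\Phi(x)\rceil,\qquad q=\log(2/\delta^2).$$
The inner objective is $(x-t^{-1/2}\sum_{z\in T}z_j)_+$. Say that $j$ *passes* if this is zero. We will choose $a$, $N_1$ and $y\ge\max\{x,0\}$ so that:

1. some signal passes w.p. at least $1-\delta^2/2$, and at most $q+1$ signals pass in expectation;
2. $N_1\bar\Phi(y-\gamma\sqrt n)\le1/4$;
3. $(y-x)(y+1)\le\Lambda/4$.

At most $\sqrt K+1$ nulls pass in expectation. By item 1 and Markov's inequality, for large $K$ the version space contains a signal and has size at most $K$ w.p. $1-\delta^2$.

The posterior probability of a signal set $I$ is proportional to $\exp(\gamma\sum_{j\in I}\sum_{z\in S}z_j)$. Hence the rule most likely to find a signal chooses the largest score $n^{-1/2}\sum_{z\in S}z_j$.

The normal hazard rate $-(\log\bar\Phi)'(v)$ is increasing and lies in $[v,v+1]$ for $v\ge0$. Item 3 therefore gives $N_0\bar\Phi(y)\ge K^{1/4}\ge2$. Together with item 2, this shows that with probability at least $1-e^{-2}-1/4>1/2$ some null score exceeds $y$ and no signal score does. Every procedure thus has excess risk at least $b\gamma/5$ with probability at least $1/2$.

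It remains to choose the parameters. We use $\sqrt n-\sqrt t\le m/\sqrt n$.

*The term $\Lambda/\sqrt t$.* Take $b=1$, $N_1=1$, $a=-\sqrt{2q}$ and $y=\gamma\sqrt n+1$. Items 1 and 2 follow from $\bar\Phi(\sqrt{2q})\le e^{-q}$ and $\bar\Phi(1)<1/4$. With $g$ the signal's loss, Assumption 3.1 holds with $\sigma=0$. Since $n\le2t$,
$$(y-x)(y+1)\le\gamma^2m+(3+\sqrt{2q})\gamma\sqrt{2t}+2(1+\sqrt{2q}).$$
Item 3 holds for large $\Lambda$ when $\gamma$ is a sufficiently small multiple, depending on $\delta$, of $\min\{1,\sqrt{\Lambda/m},\Lambda/\sqrt t\}$.

*The term $\sigma\sqrt{\Lambda/m}$.* For $\sigma>0$, take $b=\sigma$ and $g=0$, so that every loss lies within $\sigma$ of $g$. Put
$$a=\gamma\sqrt n+1,\qquad N_1=\lceil q/\bar\Phi(a)\rceil,\qquad u=\log(4q+4),\qquad y=\gamma\sqrt n+a+u/a.$$
Item 1 follows from $q\le N_1\bar\Phi(a)\le q+1$. Item 2 follows from $\bar\Phi(a+u/a)\le e^{-u}\bar\Phi(a)$. Finally,
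$$(y-x)(y+1)\le\left(\frac{\gamma m}{\sqrt n}+\frac ua\right)\left(2a+\frac ua\right)\le2\gamma^2m+(2+u)\gamma\sqrt m+2u+u^2.$$
Item 3 holds for large $\Lambda$ when $\gamma$ is a sufficiently small multiple of $\min\{1,\sqrt{\Lambda/m}\}$.

Up to factors depending on $\delta$, the three constructions give the lower bounds
$$\min\Bigl\{1,\frac\Lambda m\Bigr\},\qquad\min\Bigl\{1,\sqrt{\frac\Lambda m},\frac\Lambda{\sqrt t}\Bigr\},\qquad\sigma\min\Bigl\{1,\sqrt{\frac\Lambda m}\Bigr\}.$$
The largest of these is at least $\psi/3$. ∎
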